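\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\hz}{\widehat{\zeta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\pv}{\operatorname{pv}}

\begin{document}

\title{Controllability of a Linearized Vortex Sheet:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider the Birkhoff-Rott equation linearized about a flat
  periodic vortex sheet and truncated to the wavenumbers $1,\dots,N$.
  The sheet is forced by two arrays of $N_c$ equispaced point
  sinks/sources or point vortices, one on each side, and the strengths
  in each array sum to zero. Protas and Sakajo (2018) found, by a rank
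  computation relying on computer algebra, that this system is
  controllable for generic actuator locations if $N_c>N$. We give a
  short proof which uses no rank computation and no theorem of control
  theory. It rests on two facts: exponentials with distinct rates are
  linearly independent, and the chords of a regular polygon with at
  least three vertices span the plane. The proof treats both types of
  actuator at once and identifies the exceptional locations exactly.
  The truncated system is controllable if and only if $N_c>N$, except
  that controllability fails for staggered arrays when $N_c$ is even
  and $N_c\le 2N$.
\end{abstract}

\begin{flushleft}
Keywords: Vortex sheets, Instability control, Controllability
\end{flushleft}

\section{Introduction}
\label{sec:intro}

The simplest model of a shear layer is a vortex sheet, a curve across
which the tangential velocity of an inviscid fluid jumps. Its motion
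obeys the Birkhoff-Rott equation \citep{Saffman}. A flat sheet
undergoes the Kelvin-Helmholtz instability at every wavelength, and
small disturbances can lead to a curvature singularity in finite time
\citep{Moore}. Before designing a feedback law against this
instability, one needs to know whether the actuators can influence all
the growing modes. This is a question of controllability.

For a periodic sheet the question was studied by \citet{PS}, who placed
$N_c$ equispaced actuators on each side of the sheet and required the
strengths on each side to sum to zero. Their main theoretical result is
that the linearized equation, truncated at the wavenumber $N$, is
controllable for generic actuator locations when $N_c>N$. To obtain it,
they write the equation as a family of real four-dimensional blocks,
build the constraints into the control matrices, and reduce the Kalman
rank condition to a condition on each block. This last condition, which
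concerns a $4\times 8N_c$ matrix depending on the wavenumber and on the
actuator positions, is reported as verified with computer algebra. A
further calculation for $N_c=2$ shows that staggered arrays can be
exceptional. We are not aware of another proof.

Controllability can also be examined one eigenspace at a time. This
idea goes back to \citet{Gilbert}, \citet{Fattorini} and
\citet{Hautus}, and it was recently applied to a viscous two-fluid
interface by \citet{Krstic}. Its constructive counterpart is the method
of moments \citep{FR}, of which we use the elementary
finite-dimensional case. It is also known that equispaced actuators
fail when they sit at the zeros of an unstable mode, see, e.g.,
\citet{TG}. Finally, our coordinates are the eigenvector coordinates of
\citet{PS}, combined in pairs into complex numbers. None of these
ingredients is new.

The aim of this note is to show that, in these coordinates, the
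controllability result can be proved by hand in about a page. Each mode
is a point of the complex plane, and one only has to ask whether the
actuators can push it in two independent directions. The answer is read
off from the roots of unity, and it is exact: the truncated linear
system is controllable if and only if $N_c>N$, with the sole exception
of staggered arrays with $N_c$ even and $N_c\le 2N$. We derive the
modal equations in \S\ref{sec:sheet}, prove this result and examine
some variants of the actuation in \S\ref{sec:control}, and compare the
two proofs in \S\ref{sec:final}. Two standard kernel computations are
given in the appendix.

\section{The Forced Vortex Sheet}
\label{sec:sheet}

We use the model of \citet{PS}. The sheet is a curve $z(\gamma,t)\in\CC$
parameterized by the circulation $\gamma$, with
$z(\gamma+2\pi,t)=z(\gamma,t)+2\pi$. Actuators with strengths $G_k(t)$
are fixed at points $w_k$, and the sheet evolves according to
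\begin{equation}
\frac{\partial z^*}{\partial t}
=\pv\int_0^{2\pi}K\big(z(\gamma,t)-z(\gamma',t)\big)\,d\gamma'
+\sum_k G_k\,K(z-w_k),
\label{eq:BR}
\end{equation}
where $K(s)=(4\pi i)^{-1}\cot(s/2)$ and the asterisk denotes complex
conjugation.

\subsection{Linearization}
\label{sec:lin}

Without forcing, the flat sheet $z=\gamma$ is an equilibrium. We put
$z=\gamma+\varepsilon\zeta$ and $G_k=\varepsilon g_k$, and expand
$\zeta=\sum_{n\in\ZZ}\hz_n(t)e^{in\gamma}$. By \eqref{eq:mult} in
Appendix \ref{sec:kernel}, the terms of first order in $\varepsilon$
give
\begin{equation}
\frac{\partial\zeta^*}{\partial t}
=\frac{i}{2}\sum_{n\in\ZZ}|n|\,\hz_n e^{in\gamma}
+\sum_k g_k\,K(\gamma-w_k).
\label{eq:lin}
\end{equation}

\subsection{Actuation}
\label{sec:act}

The upper and lower actuators are located, respectively, at
\[
a_1+\frac{2\pi j}{N_c}+ib_1
\quad\text{and}\quad
a_2+\frac{2\pi j}{N_c}+ib_2,
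\qquad j=0,\dots,N_c-1,
\]
where $a_1,a_2\in\RR$ and $b_2<0<b_1$. We write $\delta=a_1-a_2$. The
arrays are \emph{aligned} if $\delta=0$ and \emph{staggered} if
$\delta$ is an odd multiple of $\pi/N_c$. The strengths $g_k$ are
$\kappa u_j$ in the upper array and $\kappa v_j$ in the lower one, where
$u_j,v_j$ are real, $\kappa=i$ for sinks/sources and $\kappa=1$ for
vortices. The net mass flux or circulation of each array must vanish,
so the control $\g=(u,v)$ takes values in
\begin{equation}
U=\Big\{(u,v)\in\RR^{N_c}\times\RR^{N_c}\;:\;
\sum_j u_j=\sum_j v_j=0\Big\}.
\label{eq:U}
\end{equation}
(\citet{PS} project an unconstrained input onto $U$, which gives the
same controls.) With $\omega=e^{-2\pi i/N_c}$ and $n\ge1$, we define
\begin{equation}
\begin{aligned}
\hu_n&=\sum_j u_j\,\omega^{nj}, &\qquad
c_n&=\frac{\kappa^*}{2\pi}\,e^{-nb_1-ina_1},\\
\hv_n&=\sum_j v_j\,\omega^{nj}, &
d_n&=\frac{i\kappa}{2\pi}\,e^{nb_2-ina_2}.
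\end{aligned}
\label{eq:cd}
\end{equation}

We now insert the expansions \eqref{eq:series} of $K$ into
\eqref{eq:lin}. The conjugated coefficient of $e^{-in\gamma}$ and the
coefficient of $e^{in\gamma}$ give, respectively,
\[
\frac{d\hz_n}{dt}=-\frac{in}{2}\,\hz_{-n}^{\,*}+c_n\hu_n,
\qquad
\frac{d\hz_{-n}^{\,*}}{dt}=\frac{in}{2}\,\hz_n+i\,d_n\hv_n .
\]
The invertible change of variables $\rho_{\pm n}=\hz_n\mp
i\,\hz_{-n}^{\,*}$ separates the growing mode from the decaying one:
\begin{equation}
\frac{d\rho_m}{dt}=\frac m2\,\rho_m+L_m\g,
\qquad
L_{\pm n}\g=c_n\hu_n\pm d_n\hv_n .
\label{eq:modes}
\end{equation}
Here $m$ runs over the nonzero integers and $L_m:U\to\CC$ is
real-linear. We call the two equations with $m=\pm n$ the \emph{block}
with wavenumber $n$, and the equations with $1\le|m|\le N$ the
\emph{system truncated at $N$}. The mean displacement $\hz_0$ does not
enter \eqref{eq:modes} and is conserved when $\g\in U$. As in
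\citet{PS}, it is not part of the state.

\section{Controllability of the Truncated System}
\label{sec:control}

Fix any $T>0$. A finite set of the equations \eqref{eq:modes} is
\emph{controllable} if every state can be steered to every other state
in time $T$ by an integrable control $\g:[0,T]\to U$. We first show
that this depends only on the ranges $L_mU$, and then find these
ranges.

\subsection{Separation of the Modes}
\label{sec:sep}

Let $m$ run over a finite set of nonzero integers. Integrating
\eqref{eq:modes} gives
\begin{equation}
e^{-mT/2}\rho_m(T)-\rho_m(0)=L_m\g_m,
\qquad
\g_m=\int_0^T e^{-mt/2}\,\g(t)\,dt .
\label{eq:duhamel}
\end{equation}
The moments $\g_m\in U$ can be prescribed at will. Indeed, the
functions $e^{-mt/2}$ are distinct powers of $e^{-t/2}$, so they are
linearly independent on $[0,T]$. Their real span therefore has a dual
basis $\theta_m$, with $\int_0^T e^{-lt/2}\theta_m(t)\,dt$ equal to $1$
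for $l=m$ and to $0$ otherwise. The smooth control
\begin{equation}
\g(t)=\sum_m\theta_m(t)\,\g_m
\label{eq:control}
\end{equation}
takes values in $U$ and has the prescribed moments. Hence one state can
be steered to another exactly when the left-hand side of
\eqref{eq:duhamel} lies in $L_mU$ for each $m$. In particular,
\begin{equation}
\text{controllability holds}
\quad\Longleftrightarrow\quad
L_mU=\CC\ \text{ for each } m.
\label{eq:crit}
\end{equation}
The criterion is the same if the target is always the zero state, which
is the definition used by \citet{PS}.

\subsection{Control with Point Sinks/Sources or Point Vortices}
\label{sec:range}

Let $S_n\subset\CC$ be the set of values taken by $\hu_n$ (or by
$\hv_n$) on $U$. Since $u$ and $v$ vary independently,
\begin{equation}
L_nU=L_{-n}U=c_nS_n+d_nS_n,\qquad c_n,d_n\neq0 .
\label{eq:range}
\end{equation}
Vectors with zero sum are spanned by differences of coordinate vectors.
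Thus $S_n$ is the real span of the differences
$\omega^{nj}-\omega^{nk}$, which are the chords of the regular polygon
with vertices $1,\omega^n,\omega^{2n},\dots$. There are three cases.
\begin{enumerate}
\item If $\omega^n=1$, the polygon is a point. Then $S_n=\{0\}$ and
  $L_{\pm n}U=\{0\}$.
\item If $\omega^n\notin\RR$, the chords $1-\omega^n$ and
  $\omega^n(1-\omega^n)$ are not parallel. Then $S_n=\CC$ and
  $L_{\pm n}U=\CC$.
\item If $\omega^n=-1$, the polygon is a segment. Then $S_n=\RR$ and
  $L_{\pm n}U=c_n\RR+d_n\RR$. By \eqref{eq:cd},
  $d_n/c_n=i\kappa^2e^{n(b_1+b_2)}e^{in\delta}$ with $\kappa^2=\pm1$,
  and so
  \begin{equation}
  c_n\RR+d_n\RR=\CC
  \quad\Longleftrightarrow\quad
  d_n/c_n\notin\RR
  \quad\Longleftrightarrow\quad
  \cos(n\delta)\neq0 .
  \label{eq:cos}
  \end{equation}
  When $\cos(n\delta)=0$, the range is a line.
\end{enumerate}
This gives the main result.

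\begin{theorem}
\label{thm:main}
Consider the linearized equations \eqref{eq:modes} for two equispaced
arrays of $N_c$ point sinks/sources or $N_c$ point vortices, subject to
the constraints \eqref{eq:U}. Let $b_2<0<b_1$, $\delta\in\RR$ and $T>0$
be arbitrary.
\begin{enumerate}
\item[(a)] For $n\ge1$, the states of the block with wavenumber $n$
  that can be reached from zero in time $T$ form a space of real
  dimension
  \[
  \mathcal R_n=
  \begin{cases}
  0 & \text{if $N_c$ divides $n$},\\
  2 & \text{if $2n/N_c$ is an odd integer and $\cos(n\delta)=0$},\\
  4 & \text{otherwise}.
  \end{cases}
  \]
  The block is controllable exactly in the last case.
\item[(b)] The system truncated at $N\ge1$ is not controllable if
  $N_c\le N$. If $N_c>N$, it is controllable unless the arrays are
  staggered, $N_c$ is even and $N_c\le 2N$, in which case it is not.
\end{enumerate}
\end{theorem}

\begin{proof}
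By \S\ref{sec:sep}, the space in (a) is $L_nU\times L_{-n}U$. Its
dimension is given by the three cases above, because $\omega^n=1$ means
that $N_c$ divides $n$, and $\omega^n=-1$ means that $2n/N_c$ is an odd
integer. By \eqref{eq:crit}, the truncated system is controllable if
and only if $\mathcal R_n=4$ for $n=1,\dots,N$. If $N_c\le N$, this
fails at $n=N_c$. If $N_c>N$, then $0<2n/N_c<2$, so it can fail only at
$n=N_c/2$. This wavenumber is present when $N_c$ is even and
$N_c\le2N$, and $\cos(N_c\delta/2)=0$ says precisely that the arrays
are staggered.
\end{proof}

The dimension of the reachable space equals the rank of the Kalman
matrix \citep{Kalman}, so $\mathcal R_n$ is the block rank considered by
\citet{PS}. Part (a) contains their statement that this rank is $0$
when $N_c$ divides $n$ and is otherwise $4$ for almost all
$a_1,a_2,b_1,b_2$. Part (b) contains their controllability result, and
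shows that it holds for aligned arrays whenever $N_c>N$. It also
qualifies their remark that staggered arrays lose controllability. For
the minimal number $N_c=N+1$, this is true when $N_c$ is even, as in
their example, and false when $N_c$ is odd.

\subsection{Other Forms of Actuation}
\label{sec:other}

The argument of \S\ref{sec:sep} applies to any real vector space of
inputs, so a change of actuation only requires us to recompute $S_n$.
The first two variants below are the remaining controllability
statements of \citet{PS}, and the third is a by-product of the proof.
Each holds for both types of actuator.

\paragraph{No constraints.}
Drop the constraints in \eqref{eq:U} and take $N_c=1$, still leaving
$\hz_0$ out of the state. Then $S_n=\RR$ for all $n$. By
\eqref{eq:cos}, the block with wavenumber $n$ is controllable exactly
when $\cos(n\delta)\ne0$. Thus one unconstrained pair controls every
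truncation for all $\delta$ outside a countable set, and in particular
for $\delta=0$.

\paragraph{Continuous distributions.}
Replace the arrays by real densities $u(a,t)$ and $v(a,t)$, with zero
mean in $a$, on the lines at heights $b_1$ and $b_2$. Then
\eqref{eq:modes} holds with $a_1=a_2=0$ and
$\hu_n=\int_0^{2\pi}u\,e^{-ina}\,da$, and likewise for $\hv_n$. For any
$\chi\in\CC$, the density $u=\pi^{-1}\Re(\chi e^{ina})$ gives
$\hu_n=\chi$. Hence $S_n=\CC$ for all $n\ge1$, and every block and
every truncation is controllable. This is the block-by-block sense in
which \citet{PS} pass to the limit $N\to\infty$.

The limit should not be read as saying that every smooth perturbation
can be steered to zero in the untruncated equation. If $u,v$ are
integrable in $(a,t)$ and $\rho_n(T)=0$ for all $n\ge1$, then
\eqref{eq:cd} and \eqref{eq:duhamel} force
$|\rho_n(0)|\le Ce^{-n\min(b_1,-b_2)}$. Smooth data with
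$\rho_n(0)=e^{-\sqrt n}$ violate this bound.

\paragraph{Four actuators.}
Keep only two actuators on each side, a horizontal distance $h$ apart
and with opposite strengths, and take $\delta=0$. Then $\omega$ is
replaced by $e^{-ih}$ and $S_n=(1-e^{-inh})\RR$. By \eqref{eq:range}
and \eqref{eq:cos}, $L_{\pm n}U=\CC$ whenever $e^{-inh}\neq1$. The
choice $h=2\pi/N_c$ shows that, in aligned arrays with $N_c>N$, all but
four of the actuators can be switched off without losing
controllability. If $h/\pi$ is irrational, the same four actuators
control every truncation. They carry two independent real inputs, and
by \eqref{eq:crit} a single real input never suffices.

\section{Discussion and Conclusions}
\label{sec:final}

Once the equation is written in the form \eqref{eq:modes}, the whole
proof consists of the control \eqref{eq:control} and the three cases of
\S\ref{sec:range}. The first replaces the Kalman criterion and the
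passage from the blocks to the full system. It also shows why that
passage is valid although all blocks share the same inputs: their
growth rates are distinct. The three cases replace the real control
matrices, the projection enforcing the constraints and the symbolic
rank computation. Vortices need no separate treatment, since the type
of actuator enters the argument only through the sign $\kappa^2$.
Staggered arrays need none either, since they appear in \eqref{eq:cos}.

The proof also explains the condition $N_c>N$. The mode with wavenumber
$N_c$ has the same phase at all the actuators of an array, so it
responds only to their total strength, which is zero. The obstruction
thus comes from the spacing of the actuators, and four suitably spaced
ones avoid it for every truncation.

These conclusions concern only the linearized model. We make no claim
about the size of the controls, or about the nonlinear equation, for
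which the computations of \citet{PS} indicate that additional actuators
allow larger perturbations to be stabilized.

\appendix
\section{Fourier Representations of the Kernel}
\label{sec:kernel}

The linearization of the integral in \eqref{eq:BR} at $z=\gamma$ is
\[
\pv\int_{-\pi}^{\pi}K'(s)\,[\zeta(\gamma)-\zeta(\gamma-s)]\,ds,
\qquad
K'(s)=\frac{i}{8\pi\sin^2(s/2)} .
\]
The odd part of the integrand does not contribute, so this operator
multiplies $e^{in\gamma}$ by
\begin{equation}
\frac{i}{8\pi}\int_{-\pi}^{\pi}\frac{1-\cos(ns)}{\sin^2(s/2)}\,ds
=\frac{i}{4\pi}\int_{-\pi}^{\pi}
\Big|\sum_{j=0}^{|n|-1}e^{ijs}\Big|^2ds
=\frac{i|n|}{2}.
\label{eq:mult}
\end{equation}

Next, $K(s)=(4\pi)^{-1}(e^{is}+1)/(e^{is}-1)$. We set $s=\gamma-a-ib$
and expand in a geometric series, in powers of $e^{-is}$ when $b>0$ and
of $e^{is}$ when $b<0$. This gives
\begin{equation}
K(\gamma-a-ib)=
\begin{cases}
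\displaystyle\phantom{-}\frac1{4\pi}+\frac1{2\pi}\sum_{n\ge1}
e^{-nb+ina}\,e^{-in\gamma}, & b>0,\\[3ex]
\displaystyle-\frac1{4\pi}-\frac1{2\pi}\sum_{n\ge1}
e^{nb-ina}\,e^{in\gamma}, & b<0 .
\end{cases}
\label{eq:series}
\end{equation}

\begin{thebibliography}{99}

\bibitem[Fattorini(1966)]{Fattorini}
H.~O. Fattorini.
Some remarks on complete controllability.
\emph{SIAM J. Control}, 4:686--694, 1966.

\bibitem[Fattorini and Russell(1971)]{FR}
H.~O. Fattorini and D.~L. Russell.
Exact controllability theorems for linear parabolic equations in one
space dimension.
\emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.

\bibitem[Gilbert(1963)]{Gilbert}
E.~G. Gilbert.
Controllability and observability in multivariable control systems.
\emph{J. SIAM Control Ser. A}, 1:128--151, 1963.

\bibitem[Hautus(1969)]{Hautus}
M.~L.~J. Hautus.
Controllability and observability conditions of linear autonomous
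systems.
\emph{Indag. Math.}, 31:443--448, 1969.

\bibitem[Kalman(1963)]{Kalman}
R.~E. Kalman.
Mathematical description of linear dynamical systems.
\emph{J. SIAM Control Ser. A}, 1:152--192, 1963.

\bibitem[Krstic(2026)]{Krstic}
M.~Krstic.
Stabilization of Yih's viscosity jump interface in a channel.
arXiv:2609.22384, 2026.

\bibitem[Moore(1979)]{Moore}
D.~W. Moore.
The spontaneous appearance of a singularity in the shape of an evolving
vortex sheet.
\emph{Proc. R. Soc. Lond. A}, 365:105--119, 1979.

\bibitem[Protas and Sakajo(2018)]{PS}
B.~Protas and T.~Sakajo.
Harnessing the Kelvin-Helmholtz instability: feedback stabilization of
an inviscid vortex sheet.
\emph{J. Fluid Mech.}, 852:146--177, 2018. arXiv:1711.03249.

\bibitem[Saffman(1992)]{Saffman}
P.~G. Saffman.
\emph{Vortex Dynamics}.
Cambridge University Press, 1992.

\bibitem[Tomlin and Gomes(2019)]{TG}
R.~J. Tomlin and S.~N. Gomes.
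Point-actuated feedback control of multidimensional interfaces.
arXiv:1901.09223, 2019.

\end{thebibliography}

\end{document}
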